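# Nonconvergence and Norm Convergence of Affine-Scaling Interior-Point Iterates for Convex Quadratic Problems with Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of Ulbrich, Ulbrich, and Heinkenschloss for affine-scaling trust-region methods in $L^p$ describes the accumulation points of the iterates. We ask whether such points exist when the objective is a convex quadratic. For each of their two scalings, we construct a linear least-squares problem with a unique, strictly feasible solution on which the method, with exact Hessians and exactly solved subproblems, has no strong accumulation point. The gradients nevertheless tend to zero superlinearly. If the solution is not unique, weak convergence can fail too. For scaled gradient steps of small fixed length the two scalings behave differently. The Coleman–Li scaling can still fail to converge weakly, whereas the second scaling gives norm convergence whenever a strictly feasible solution exists. A third admissible scaling makes these steps converge in norm for every convex quadratic whose gradient is uniformly bounded in $L^\infty$ on the feasible set.

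**Key words.** Bound constraints, affine scaling, trust-region methods, convergence of iterates, ill-posed problems.

**AMS subject classifications.** 49M37, 65K05, 90C20, 90C48

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u: a\le u\le b \text{ a.e. on }\Omega\},$$

where $0<\mu(\Omega)<\infty$, $a,b\in L^\infty(\Omega)$, $b-a\ge\nu>0$, and $f$ is a convex quadratic.

Ulbrich, Ulbrich, and Heinkenschloss [12] carried the method of Coleman and Li [3] over to $L^p$, $2\le p\le\infty$. They showed that the scaled gradients tend to zero and that strong accumulation points satisfy second-order necessary conditions [12, Thms. 6.7, 7.3]. Since $\mathcal B$ is not compact, the second statement may be empty. Moreover, [12] offers two scalings, the Coleman–Li scaling $d_{\rm I}$ and a smoother one $d_{\rm II}$, which its global theory does not distinguish. Do accumulation points exist, and does the answer depend on the scaling?

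We obtain three results.

1. For a class of scalings containing $d_{\rm I}$ and $d_{\rm II}$, the exact trust-region iteration can be made to follow any suitably bounded Lipschitz path in an infinite-dimensional subspace (Theorem 3.3). It may fail to converge weakly. It may also have no strong accumulation point although the solution is unique (Corollary 3.4).
2. With $d_{\rm I}$, scaled gradient steps of any fixed length can fail to converge weakly (Theorem 4.2).
3. For gradients bounded in $L^\infty$ on $\mathcal B$, sufficiently short steps of this kind converge in norm with $d_{\rm II}$ if a strictly feasible solution exists. With a new scaling $d_{\rm III}$ this last condition is not needed (Theorem 5.2).

In the counterexamples the iterates stay uniformly away from the bounds.

In finite dimensions, Sun [10] proved convergence of an affine-scaling method for degenerate convex quadratic programs. The local theory in function space [11] assumes second-order sufficiency conditions. Vanderbei [13] showed that affine scaling for a semi-infinite linear program can converge to nonoptimal boundary points, which is a different phenomenon.

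The examples of Güler [4] and Hundal [6] for proximal and projection methods converge weakly but not strongly, and they rest on specially built convex functions or cones. Bolte and Pauwels [1] obtained nonconvergence of several methods for smooth nonquadratic convex functions. Like [1] and [8], we first prescribe a trajectory and then interpolate. Here the interpolant has to be a single quadratic, and the constraints are a box.

Among positive results, Burger, Resmerita, and Benning [2] prove weak subsequential convergence of the entropic Landweber method. Norm convergence of exact mirror steps is known for solvable linear equations; see, e.g., [7]. Our Cauchy-sequence argument adapts that of Hanke, Neubauer, and Scherzer [5]. The iterations in § 5 are not mirror steps, since their scaling depends on the gradient, and the gradient need not vanish at the solution.

We write $\|\cdot\|_q$ for the $L^q$-norm, $\langle v,w\rangle=\int_\Omega vw$, and $g=\nabla f$. The set $\mathcal B^\circ$ of strictly feasible points is the $L^\infty$-interior of $\mathcal B$. We abbreviate $g_k=g(u_k)$, $d_k=d(u_k)$.

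The iterations are recalled in § 2. The three results are proved in §§ 3–5, with one argument deferred to the appendix.

## 2. Review of the algorithm and problem setting

Throughout we assume:

**(A)** $f$ is quadratic, its Hessian $Q$ is bounded and positive semidefinite on $L^2$, and $\|g(u)\|_\infty\le c_1$ on $\mathcal B$.

All our counterexamples have the least-squares form

$$f(u)=\tfrac12\langle u-u_*,Q(u-u_*)\rangle,\qquad u_*\in\mathcal B^\circ,\quad Q\in\mathcal L(L^1,L^\infty).\tag{1}$$

They therefore satisfy the assumptions (A1)–(A4) of [12] for every $p$.

**2.1. Scalings.** Fix $\zeta\in(0,1/2]$ and $\kappa\ge1$, and put

$$c=\min\{\zeta(b-a),\kappa\},\qquad h(u)=\min\{u-a,\,b-u,\,c\}.$$

The scaling $d_{\rm I}$ equals $u-a$ where $g>0$, $b-u$ where $g<0$, and the smaller of the two where $g=0$. The scaling $d_{\rm II}$ equals $\min\{|g|,c\}$ where $-g>u-a$ and $u-a\le b-u$, and also where $g>b-u$ and $b-u\le u-a$. Elsewhere it equals $h$. We add

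$$d_{\rm III}=h+\vartheta\,(d_{\rm I}-h),\qquad \vartheta=\exp(-\Gamma^{-2}),\qquad \Gamma=\|d_{\rm I}\,g\|_1,$$

with $\vartheta=0$ if $\Gamma=0$. All three scalings satisfy $h\le d\le d_{\rm I}$, and $d_{\rm II}-h\le|g|$.

**Remark 2.1.** The scaling $d_{\rm III}$ is admissible in [12], also for nonconvex $f$ satisfying (A1)–(A3) there. Conditions (D1)–(D3) follow from $h\le d_{\rm III}\le d_{\rm I}$ and from $\vartheta>0$ at nonstationary points. If $g$ is uniformly continuous, so are $\Gamma=\int((u-a)g^++(b-u)g^-)$ and $\vartheta$. Where $g(u)g(\tilde u)>0$ we have
$$|d_{\rm III}(u)-d_{\rm III}(\tilde u)|\le|u-\tilde u|+(b-a)|\vartheta(u)-\vartheta(\tilde u)|.$$
Hence [12, Lemma 6.5] gives condition (A6).

**2.2. The two iterations.** The *exact iteration* is [12, Algorithm 4.8] with the exact Hessian and the Coleman–Li term $e=|g|$, where $s_k$ is a global solution of

$$\min\ \langle s,g_k\rangle+\tfrac12\big\langle s,(Q+|g_k|/d_k)s\big\rangle\quad\text{subject to}\quad\|w_ks\|_p\le\Delta_k,\ \ u_k+s\in\mathcal B.\tag{2}$$

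The weights satisfy $\|d_k^rw_k\|_\infty\le c_w$ for a fixed $r\ge1/2$. In our examples $u_k+s_k\in\mathcal B^\circ$. Since $f$ is quadratic, actual and predicted decrease coincide. Thus $u_{k+1}=u_k+s_k$ and $\Delta_{k+1}\ge\Delta_k$.

The *gradient iteration* is

$$u_{k+1}=u_k-t\,d_kg_k,\qquad u_0\in\mathcal B^\circ,\tag{3}$$

with fixed $t>0$. It moves along the Cauchy direction of [12] for $r=1/2$. Its steps may be shorter than the fraction of Cauchy decrease condition demands.

## 3. Nonconvergence of the exact iteration

In this section $\Omega=(0,1)^2$, $a=-1$, and $b=1$. We require:

**(S)** The scaling is determined by the pair $(u,g)$ and is measurable with respect to the $\sigma$-algebra generated by this pair. There is $\Lambda\ge1$ such that $\Lambda^{-1}\le d\le\Lambda$ whenever $\|u\|_\infty\le1/2$.

This holds for $d_{\rm I}$, $d_{\rm II}$, and $d_{\rm III}$.

Let $N$ be the space of bounded functions of $x_1$ with mean zero. A *path* is a map $v:[0,\infty)\to N$ with

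$$v(0)=0,\qquad\|v(\tau)\|_\infty\le\tfrac14,\qquad\|v(\tau)-v(\tau')\|_\infty\le|\tau-\tau'|.$$

For $\delta>0$ and $j<k$ put

$$\delta_k=\frac{\delta}{k+1},\qquad\gamma_k=\frac{\delta^k}{k!},\qquad\varepsilon_{jk}=\frac{\delta_j\gamma_k}{\delta_k\gamma_j}.$$

Since $\delta_j/\delta_k\le2^{k-j}$ and $\gamma_k/\gamma_j=\delta_j\cdots\delta_{k-1}$, we have

$$\varepsilon_{jk}\le4\delta_k(2\delta)^{k-1-j}.\tag{4}$$

Constants denoted by $C$ depend only on $\Lambda$.

**3.1. Construction of the steps.** Each step will consist of a drift along the path and an oscillation. The oscillations are summable as martingales, whereas the drift is not summable.

**Lemma 3.1.** *Let* (S) *hold and let $v$ be a path. There is $\sigma_1>0$ such that, for all sufficiently small $\delta$, there are functions $\varphi_k,\pi_k$ with the following properties. Put*

$$u_0=0,\quad u_{k+1}=u_k-\delta_k\pi_k,\quad g_k=\gamma_k\varphi_k,\quad\eta_k=\varphi_k-\delta_k\varphi_{k+1},\quad\tau_k=\sigma_1\sum_{j<k}\delta_j,$$

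*and let $d_k$ be the scaling determined by $(u_k,g_k)$. Then:*

(i) *$\varphi_{k+1}=|\varphi_k|\pi_k/d_k$, $\varphi_k\ne0$ a.e., $\varphi_k\perp N$, $\|\varphi_k\|_1\ge1/4$, and $\|\varphi_k\|_\infty,\|\pi_k\|_\infty\le C$.*

(ii) *$\langle\pi_k,\eta_j\rangle=\varepsilon_{jk}\langle\pi_j,\eta_k\rangle$ for $j<k$, and $\langle\pi_k,\eta_k\rangle\ge1/C$.*

(iii) *$\|u_k\|_\infty\le1/2$, and $u_k-v(\tau_k)$ converges in every $L^q$, $q<\infty$, to some $u_*$ with $\|u_*\|_\infty\le1/4$.*

*Proof.* Regard $\Omega$ as a probability space and set

$$R=6\Lambda^2,\quad\sigma=\frac1{48R^2\Lambda},\quad\sigma_1=\frac{\sigma}{12R\Lambda},\quad C_0=30R^2\Lambda,\quad\theta=\frac1{12C_0},\quad K=36C_0.$$

Choose independent, identically distributed functions $X_0,X_1,\dots$ of $x_2$ that generate its $\sigma$-algebra up to null sets. Each is uniform on $[R,2R]$ with probability $1/(R+1)$ and uniform on $[-2,-1]$ otherwise. Thus $1\le|X_k|\le2R$ and $\mathbb EX_k^+=\mathbb EX_k^-\ge1$. Let $\mathcal F_k$ be generated by $x_1,X_0,\dots,X_k$, so that $\mathcal F_{-1}$ is generated by $x_1$.

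Start with $\varphi_0=X_0$ and $\chi_{-1}=1$. We construct $\pi_k$ in the form

$$\pi_k=\tilde\pi_k+\omega_kX_{k+1},\qquad\tilde\pi_k=m_k+\alpha_k\chi_{k-1}X_k+\sum_{i<k}\beta_{ki}X_i,\tag{5}$$

where $m_k=(v(\tau_k)-v(\tau_{k+1}))/\delta_k\in N$. Here $\alpha_k\in[4\sigma^2,3\sigma/2]$ is $\mathcal F_{-1}$-measurable, while the indicator $\chi_k$ and the weight $\omega_k\in(0,2\Lambda]$ are $\mathcal F_k$-measurable. The numbers $\beta_{ki}$ satisfy

$$|\beta_{ki}|\le\ell_i:=K\delta_k\theta^{k-1-i}.\tag{6}$$

The induction hypothesis at step $k$ is:

- $u_k$ and $\varphi_k$ are $\mathcal F_k$-measurable, $\|u_k\|_\infty\le1/2$, and $0<|\varphi_k|\le3R$;
- $\mathbb E[\varphi_k|\mathcal F_{-1}]$ is constant, so that $\varphi_k\perp N$, and $\langle X_k,\varphi_k\rangle\ge1/2$;
- $|\varphi_k-X_k|\le1/2$ where $\chi_{k-1}=1$.

*Step 1: stopping.* Put

$$Z_k=\sum_{j<k}\delta_j\big(\alpha_j\chi_{j-1}X_j+\chi_j\omega_jX_{j+1}\big),$$

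and let $\chi_k$ be the indicator of $\{\max_{i\le k}|Z_i|\le1/8\}$. For fixed $x_1$, $Z_k$ is the sum of two martingales whose variances are at most $C\delta^2$. For small $\delta$, Doob's inequality gives

$$\mathbb E[\chi_k|\mathcal F_{-1}]\ge1/2.\tag{7}$$

In particular $\|\varphi_k\|_1\ge1/4$. Set $\omega_k=d_k/|\varphi_k|$ where $\chi_k=1$, and $\omega_k=\delta_k$ elsewhere.

*Step 2: choice of $\alpha_k$.* Where $\chi_{k-1}=1$,

$$|\varphi_k|X_k/d_k\ge(R-\tfrac12)\Lambda^{-1}X_k^+-\tfrac52\Lambda X_k^-.$$

The right side is independent of $\mathcal F_{k-1}$ and has mean at least $2$. Therefore

$$1\le\mathbb E\big[|\varphi_k|\chi_{k-1}X_k/d_k\,\big|\,\mathcal F_{-1}\big]\le6R^2\Lambda.$$

Let $(\beta_{ki})_{i<k}$ be any vector satisfying (6). For small $\delta$ we have $\|m_k+\sum_i\beta_{ki}X_i\|_\infty\le\sigma/(6R\Lambda)$. These terms thus contribute at most $\sigma/2$ in modulus to the left side of the equation

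$$\mathbb E\big[|\varphi_k|\tilde\pi_k/d_k\,\big|\,\mathcal F_{-1}\big]=\sigma.$$

The equation therefore determines $\alpha_k\in[4\sigma^2,3\sigma/2]$ as an affine function of $(\beta_{ki})$. It follows that $\|\tilde\pi_k\|_\infty\le1/(12R\Lambda)$ and $\|\pi_k\|_\infty\le5R\Lambda$. Define

$$\varphi_{k+1}=\frac{|\varphi_k|\tilde\pi_k}{d_k}+\frac{|\varphi_k|\omega_k}{d_k}X_{k+1}.$$

The first term has modulus at most $1/4$. The coefficient of $X_{k+1}$ lies in $(0,1]$ and equals $1$ where $\chi_k=1$. Both are $\mathcal F_k$-measurable, and the law of $X_{k+1}$ has no atoms. With (7), this gives all the hypotheses on $\varphi_{k+1}$.

*Step 3: choice of $\beta_{ki}$.* Independence and $\varphi_j\perp N$ give

$$\langle\pi_k,\varphi_j\rangle=\sum_{i\le j}\beta_{ki}\langle X_i,\varphi_j\rangle\qquad(j<k).$$

The equations in (ii) therefore read

$$\beta_{kj}\langle X_j,\varphi_j\rangle=-\sum_{i<j}\beta_{ki}\langle X_i,\varphi_j\rangle+\delta_j\langle\pi_k,\varphi_{j+1}\rangle+\varepsilon_{jk}\langle\pi_j,\eta_k\rangle.\tag{8}$$

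All pairings here are bounded by $C_0$. Assume (6) and $\delta\le\theta^2$, and estimate the three terms on the right.

- The first is at most $2C_0\theta\ell_j$ in modulus.
- The second is at most $2C_0\delta\ell_{j+1}\le2C_0\theta\ell_j$ if $j\le k-2$, and at most $2C_0\ell_j/K$ if $j=k-1$.
- By (4), the third is at most $4C_0\ell_j/K$.

The total is at most $\ell_j/2$. Since $\langle X_j,\varphi_j\rangle\ge1/2$, (8) is a fixed-point equation for a continuous self-map of the box (6). Brouwer's theorem provides a solution.

Furthermore, $X_k\varphi_k\ge1/2$ where $\chi_{k-1}=1$. Hence $\langle\pi_k,\eta_k\rangle\ge\sigma^2-C\delta\ge\sigma^2/2$.

*Step 4: the iterates.* By (5),

$$u_{k+1}=v(\tau_{k+1})-Z_{k+1}-\sum_{j\le k}\delta_j\Big((1-\chi_j)\delta_jX_{j+1}+\sum_{i<j}\beta_{ji}X_i\Big).$$

The $j$th summand has $L^\infty$-norm at most $C\delta_j^2$. After $|Z_j|$ first exceeds $1/8$, it changes at most once more, so $\|Z_{k+1}\|_\infty\le1/8+C\delta$. Thus $\|u_{k+1}\|_\infty\le1/2$, which closes the induction.

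Finally, $(Z_k)$ converges in $L^2$ and is bounded in $L^\infty$. This proves (iii). □

**3.2. Construction of the Hessian.** Put $s_k=-\delta_k\pi_k$ and $y_k=g_{k+1}-g_k=-\gamma_k\eta_k$. The next lemma uses the multiple-secant formula (cf. Schnabel [9]) with infinitely many secants.

**Lemma 3.2.** *For small $\delta$ there is a symmetric positive semidefinite $Q\in\mathcal L(L^1,L^\infty)$ with $QN=\{0\}$ and $Qs_k=y_k$ for all $k$.*

*Proof.* Let $\hat s_k=(\delta_k\gamma_k)^{-1/2}s_k$ and $\hat y_k=(\delta_k\gamma_k)^{-1/2}y_k$, and define

$$G_{jk}=\langle\hat s_j,\hat y_k\rangle=\Big(\frac{\delta_j\gamma_k}{\gamma_j\delta_k}\Big)^{1/2}\langle\pi_j,\eta_k\rangle.\tag{9}$$

By Lemma 3.1(ii), $G$ is symmetric and its diagonal lies in $[1/C,C]$. By (4), $|G_{jk}|\le C(2\delta)^{|j-k|/2}$. For small $\delta$, diagonal dominance makes $G$ bounded, positive definite, and boundedly invertible on $\ell^2$.

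Since $\sum_k\|\hat y_k\|_\infty^2<\infty$, the map $Yw=(\langle w,\hat y_k\rangle)_k$ is bounded from $L^1$ to $\ell^2$. It vanishes on $N$. Set $Q=Y^*G^{-1}Y$. As $Y\hat s_j$ is the $j$th column of $G$, we get $Q\hat s_j=\hat y_j$. □

**3.3. The result.**

**Theorem 3.3.** *Let* (S) *hold, let $p,r,c_w,\Delta_0$ be given, and let $v$ be a path. There is an objective of the form* (1) *with $QN=\{0\}$ for which the exact iteration, started at $u_0=0$, has the following properties.*

(i) *Each subproblem* (2) *has a unique solution, its constraints are inactive, and $\|u_k\|_\infty\le1/2$.*

(ii) *$\|g_{k+1}\|_q\le\|g_k\|_q/(k+1)$ for $1\le q\le\infty$.*

(iii) *$u_k-v(\tau_k)\to u_*$ in every $L^q$, $q<\infty$, where $\tau_k=\tau_1(1+\frac12+\dots+\frac1k)$ and $\tau_1>0$.*

*Proof.* Take $u_k,g_k,u_*,Q$ from Lemmas 3.1 and 3.2. Then $Q(u_k-v(\tau_k))=Qu_k=g_k-g_0$. Letting $k\to\infty$ gives $Qu_*=-g_0$. Hence $g_k=Q(u_k-u_*)$ is the gradient of (1) at $u_k$.

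By Lemma 3.1(i), $(|g_k|/d_k)s_k=-g_{k+1}$. Therefore

$$(Q+|g_k|/d_k)s_k=-g_k.$$

Since $g_k\ne0$ a.e., the model in (2) is strictly convex, and $s_k$ is its unconstrained minimizer. For small $\delta$ we have $\|w_ks_k\|_p\le Cc_w\Lambda^r\delta<\Delta_0\le\Delta_k$. Together with Lemma 3.1(iii), this proves (i) and (iii).

Lemma 3.1(i) gives $\|g_{k+1}\|_q\le C\delta_k\|g_k\|_q$, which is (ii) for small $\delta$. □

**Corollary 3.4.** *Let* (S) *hold and let $p,r,c_w,\Delta_0$ be given. Each of the following occurs for some objective* (1)*, together with assertions* (i) *and* (ii) *of Theorem* 3.3.

(a) *The iterates do not converge weakly.*

(b) *The Hessian is injective, so that $u_*$ is the unique solution. The iterates converge weakly to $u_*$ but have no accumulation point in any $L^q$, $1\le q\le\infty$.*

*Proof.* Let $z_1,z_2,\dots$ be the Rademacher functions of $x_1$. For (a), take $v(\tau)=\frac14z_1\sin\tau$ and note that $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$.

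For (b), interpolate $v(0)=0$ and $v(n)=z_n/4$ linearly. Then $u_k\rightharpoonup u_*$ and $\liminf\|u_k-u_*\|_2\ge1/6$. As $(u_k)$ is bounded in $L^\infty$, no subsequence converges in $L^1$. In § 7 we make the Hessian injective without changing any iterate. □

**Remark 3.5.** The pointwise term $|g_k|/d_k$ is responsible for this behavior. If it is replaced by scalars $\lambda_k>0$, the unconstrained steps give
$$u_k-u_*=\prod_{j<k}(I+Q/\lambda_j)^{-1}(u_0-u_*),$$
which converges in $L^2$ by the spectral theorem.

## 4. The gradient iteration with the Coleman–Li scaling

Now let $\Omega=(0,1)$, $a=-1$, $b=1$, and $u_0=1/2$. Then $d_{\rm I}g=g+|g|u$, and the step $s=-t\,d_{\rm I}g$ satisfies

$$-tg=\frac{s+|s|u}{1-u^2}.\tag{10}$$

Because of the term $|s|$, oscillations of the iterates produce a drift in the null space of $Q$.

Fix $\eta\in(0,1/4]$ so small that

$$\Big|\frac34\cdot\frac{s+|s|u}{1-u^2}-s-\frac{|s|}2\Big|\le\frac{|s|}{20}\quad\text{for all } s\in\mathbb R,\ \ |u-\tfrac12|\le\eta,\tag{11}$$

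and let $\mathcal U=\{u:\|u-1/2\|_\infty<\eta\}$. Let $z=1$ on $(0,\frac12)$ and $z=-1$ on $(\frac12,1)$. For a dyadic interval $E$ with $\mu(E)\le1/2$, let $z_E$ be the value of $z$ on $E$. Let $\xi_E$ be $+1$ and $-1$ on the two halves of $E$, and zero elsewhere.

**Lemma 4.1.** *Let $\mathcal V$ be the space of step functions on a finite partition of $\Omega$ into such intervals, and let $W=\mathcal V\cap z^\perp$. Let $f(u)=\frac12\langle u-\bar u,Q(u-\bar u)\rangle$, where $\bar u\in\mathcal V$ and $Q$ is positive semidefinite with range $W$ and $t\|Q\|\le1/4$. Suppose that* (3) *with $d=d_{\rm I}$ stays in $\mathcal U$ and converges to $u_\infty=\bar u+vz$, where $v\in\mathbb R$ and $\|u_\infty-1/2\|_\infty\le\eta/2$.*

*Let $E$ belong to the partition, let $\xi=\xi_E$ and $0<\delta\le\eta/50$, and put*

$$f^\lambda(u)=f(u)+\frac{\lambda}{2\mu(E)}\langle u-\bar u-\delta\xi,\xi\rangle^2.$$

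*For all small $\lambda>0$, the iteration for $f^\lambda$ stays in $\mathcal U$ and converges to $\bar u+\delta\xi+v'z$, where*

$$\delta\mu(E)/5\le z_E(v-v')\le10\,\delta\mu(E).$$

*Proof.* The iterates lie in the finite-dimensional space $\mathcal V\oplus\mathbb R\xi$. Constants in $O(\cdot)$ are independent of $\lambda$ and $k$. Equip $W$ with the norm $|x|_*^2=\langle x,Q^{-1}x\rangle$. For any multiplier $1/4\le D\le7/4$,

$$|x-tQDx|_*^2\le|x|_*^2-t\langle x,Dx\rangle.\tag{12}$$

Thus the maps $I-tQD$ are uniform strict contractions on $W$. As long as $u_k\in\mathcal U$, the vector $x_k=Q(u_k-\bar u)$ satisfies

$$g_k=x_k+O(\lambda),\qquad x_{k+1}=(I-tQd_k)x_k+O(\lambda).$$

*Initial phase.* Let $n=\lfloor\lambda^{-1/2}\rfloor$. Up to any fixed index $k_0$, the iterates tend to those for $f$ as $\lambda\to0$. Between $k_0$ and $n$ they travel a distance $O(\|x_{k_0}\|_2+\lambda^{1/2})$. Taking $k_0$ large shows that they remain in $\mathcal U$ up to index $n$ and that $u_n\to u_\infty$. Moreover $x_n=O(\lambda)$, so

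$$f^\lambda(u_n)=\lambda\big(\delta^2\mu(E)/2+o(1)\big).$$

*Length of the remaining trajectory.* Consider indices $k\ge n$ before a possible exit from $\mathcal U$. For these, $x_k$, $g_k$, and $s_k=u_{k+1}-u_k$ are $O(\lambda)$. For small $\lambda$,

$$f^\lambda_k-f^\lambda_{k+1}\ge\tfrac t2\langle g_k,d_kg_k\rangle\ge\tfrac1{14}\|g_k\|_2\|s_k\|_2,\qquad\|g_k\|_2^2\ge2\lambda f_k^\lambda.$$

Hence $\|s_k\|_2\le28(2\lambda)^{-1/2}\big((f_k^\lambda)^{1/2}-(f_{k+1}^\lambda)^{1/2}\big)$, and

$$\sum_k\|s_k\|_2\le15\,\delta\mu(E)^{1/2}.\tag{13}$$

Next, $s_{k+1}-s_k=-tD_k(g_{k+1}-g_k)-t|g_k|s_k$, with a difference quotient $1/4\le D_k\le7/4$. Therefore

$$Qs_{k+1}=(I-tQD_k)Qs_k+O(\lambda\|s_k\|_2),$$

and (12) and (13) give $\sum_k\|Qs_k\|_2=O(\lambda)$. We can thus write

$$s_k=m_kz+\sigma_k\xi+e_k,\qquad e_k\in W,\qquad\sum_k\|e_k\|_\infty=O(\lambda),\qquad\sum_k|\sigma_k|\le15\delta.$$

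*The drift.* Since $\langle z,g_k\rangle=0$, (10) and (11) imply $|\langle z,s_k+|s_k|/2\rangle|\le\|s_k\|_1/20$. The mean of $|m_kz+\sigma_k\xi|$ over $E$ is $\max\{|m_k|,|\sigma_k|\}$. Hence

$$\Big|m_k+\frac{z_E}2\mu(E)\big(|\sigma_k|-|m_k|\big)^+\Big|\le\frac{|m_k|+\mu(E)|\sigma_k|}{20}+O(\|e_k\|_\infty).$$

Up to errors $O(\|e_k\|_\infty)$, this first yields $|m_k|\le\frac35\mu(E)|\sigma_k|$. Using $\mu(E)\le1/2$, it then yields $-z_Em_k\ge\frac14\mu(E)|\sigma_k|$.

It follows that $\|u_{k+1}-u_n\|_\infty\le20\delta$, so no exit from $\mathcal U$ occurs. By (13) the iterates converge, and $g_k\to0$. The limit therefore has the stated form. Finally, $\sum\sigma_k=\delta+o(1)$ and $\sum m_k=v'-v+o(1)$, which gives both bounds. □

**Theorem 4.2.** *For all $t,\varepsilon>0$ there is an objective* (1)*, with $Q$ diagonal in the Haar basis and $\|Q\|_{L^1\to L^\infty}\le\varepsilon$, for which* (3) *with $d=d_{\rm I}$ and $u_0=1/2$ satisfies $1/4\le u_k\le3/4$ and does not converge weakly.*

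*Proof.* For a dyadic interval $E$ of length $2^{-n}$, $n\ge1$, put $\delta_E=\delta/n$. Let $M_n=\sum\delta_E\xi_E$, summed over all such intervals longer than $2^{-n}$. Call an interval of length $2^{-n}$ *admissible* if $|M_i|\le\eta/8$ on it for all $i\le n$.

For small $\delta\le\eta/50$, Kolmogorov's inequality shows that the admissible intervals of each length cover measure at least $1/4$ in each half of $\Omega$. In each half, list them by decreasing length. Then $\sum\delta_E\mu(E)=\infty$ along both lists, and parents precede their children.

Start with the partition into two halves, $\bar u_0=1/2$, $v_0=0$, and $f^{(0)}(u)=\frac{\lambda_0}2\langle u-\frac12,1\rangle^2$. Apply Lemma 4.1 repeatedly with $\delta_E$ in place of $\delta$, splitting the chosen interval $E_j$ each time. Take successive intervals from the list with $z_E=-1$ until $v_j\ge\eta/8$. Then use the other list until $v_j\le-\eta/8$, and repeat. Each phase ends, by the lower bound in the lemma. The lemma remains applicable because

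$$\|\bar u_j-\tfrac12\|_\infty\le\eta/8+\delta,\qquad|v_j|\le\eta/8+5\delta.$$

Choose the $\lambda_j$ so that $\lambda_0+\sum_{j\ge1}\lambda_j/\mu(E_j)\le\min\{\varepsilon,1/(4t)\}$. Once $f^{(j)}$ is fixed, select $k_j>k_{j-1}$ such that its iterate satisfies $|\langle u_{k_j},z\rangle-v_j|\le\eta/32$. By continuity, we may take $\lambda_{j+1}$ so small that the iterates up to index $k_j$ change by at most $2^{-j-1}\eta/32$ in $L^\infty$.

The functions $f^{(j)}$ converge to an objective (1) with $u_*=\lim\bar u_j$, and their gradients converge in $L^\infty$, uniformly on $\mathcal B$. The iterates for the limit objective therefore lie in $\overline{\mathcal U}$ and satisfy $|\langle u_{k_j},z\rangle-v_j|\le\eta/16$. So $\langle u_k,z\rangle$ does not converge. □

## 5. Norm convergence of the gradient iteration

We return to general $\Omega,a,b$. Let $\bar u$ be a solution of (P), which exists by weak compactness. Put

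$$\ell=\|b-a\|_\infty,\qquad c_0=\operatorname{ess\,inf}c,\qquad\beta=\operatorname{ess\,inf}\min\{\bar u-a,b-\bar u\},\qquad\varepsilon_k=f(u_k)-f(\bar u).$$

We assume $h\le d\le d_{\rm I}$ and

$$tL\le1/4,\qquad L=2c_1+4\ell\|Q\|,\tag{14}$$

where $\|Q\|$ is the operator norm on $L^2$.

Each step covers at most half the distance to the bound ahead. Hence $u_k\in\mathcal B^\circ$, and $h\ge h_k/2$ between $u_k$ and $u_{k+1}$, where $h_k=h(u_k)$. Moreover,

$$\varepsilon_k-\varepsilon_{k+1}\ge\frac t2\int d_kg_k^2.\tag{15}$$

With $\bar g=g(\bar u)$ we have $\bar g(u_k-\bar u)\ge0$ pointwise, and

$$\varepsilon_k=\langle\bar g,u_k-\bar u\rangle+\tfrac12\langle u_k-\bar u,Q(u_k-\bar u)\rangle.$$

In particular $\|g_k-\bar g\|_2^2\le2\|Q\|\varepsilon_k$. For $n\ge k$, the Cauchy–Schwarz inequality and $g_k^2\le2\bar g^2+2(g_k-\bar g)^2$ give

$$|\langle g_k,u_n-\bar u\rangle|\le3\varepsilon_k,\qquad\int g_k^2|u_n-\bar u|\le L\varepsilon_k.\tag{16}$$

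We use the mirror map and the Bregman distance associated with $h$:

$$\Theta(u)=\int_{(a+b)/2}^u\frac{d\sigma}{h(\sigma)},\qquad\mathcal D(v,u)=\int_\Omega\int_v^u\frac{\sigma-v}{h(\sigma)}\,d\sigma\,dx\ \ge\ \frac{\|u-v\|_2^2}{2\ell}.$$

Since $h$ is concave in $\sigma$, $\mathcal D_k=\mathcal D(\bar u,u_k)$ is finite.

Let $J_k(x)$ be the interval between $u_k-th_kg_k$ and $u_{k+1}$. The deviation of $d_k$ from $h_k$ is measured by

$$K_k=\int_{J_k}\frac{d\sigma}{h(\sigma)}\ge0,\qquad E_k=\int_\Omega|g_k|(d_k-h_k).$$

**Lemma 5.1.** *Under these assumptions,*

$$|\Theta(u_{k+1})-\Theta(u_k)+tg_k|\le2t^2g_k^2+K_k,\tag{17}$$

$$\mathcal D_{k+1}+\frac t2\varepsilon_k+\beta\|K_k\|_1\le\mathcal D_k+4t(\varepsilon_k-\varepsilon_{k+1})+\frac{2\ell t}{c_0}E_k.\tag{18}$$

*Proof.* Between $u_k$ and $u_k-th_kg_k$ we have $|h_k/h(\sigma)-1|\le2t|g_k|$, because $h$ is 1-Lipschitz. This gives (17). It also shows that this part of the step contributes at most

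$$-t\langle g_k,u_k-\bar u\rangle+2t^2\int g_k^2\big(|u_k-\bar u|+h_k\big)$$

to $\mathcal D_{k+1}-\mathcal D_k$. By convexity and (14)–(16), this is at most $-t\varepsilon_k/2+4t(\varepsilon_k-\varepsilon_{k+1})$.

For the remaining part, suppose $g_k>0$; the other case is symmetric. If $J_k$ has positive length, then $u_k-a=d_{\rm I}(u_k)>h_k$, which forces $u_k-a\ge c$. Hence $h(\sigma)\ge\min\{c/2,b-\sigma\}$ on $J_k$, and

$$\frac{\bar u-\sigma+\beta}{h(\sigma)}\le\frac{b-\sigma}{h(\sigma)}\le\frac{2\ell}{c_0}.$$

Integration over $J_k$, which has length $t|g_k|(d_k-h_k)$, and then over $\Omega$ proves (18). □

**Theorem 5.2.** *Let* (A) *and* (14) *hold, and let $(u_k)$ be generated by* (3) *with $d=d_{\rm II}$ or $d=d_{\rm III}$. Then $f(u_k)-\min_{\mathcal B}f=o(1/k)$. The iterates converge to a solution of* (P) *in every $L^q$, $q<\infty$, in each of the following cases:*

(i) *$d=d_{\rm II}$ and* (P) *has a solution in $\mathcal B^\circ$;*

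(ii) *$d=d_{\rm III}$.*

*Proof.* We first show that for every $\rho>0$ there is $C_\rho$ with

$$\sum_{k<n}E_k\le\rho\sum_{k<n}\varepsilon_k+C_\rho\qquad\text{for all }n.\tag{19}$$

For $d_{\rm II}$, split $\Omega$ according to whether $|g_k|\le(k+1)^{-2/3}$. Using $d_k-h_k\le\min\{|g_k|,d_k\}$ and (15), we obtain

$$E_k\le\mu(\Omega)(k+1)^{-4/3}+\frac2t(k+1)^{2/3}(\varepsilon_k-\varepsilon_{k+1}).$$

This implies (19), since $(k+1)^{2/3}=o(k)$ and $\sum_{k<n}(k+1)(\varepsilon_k-\varepsilon_{k+1})\le\sum_{k<n}\varepsilon_k$.

For $d_{\rm III}$, note that $\Gamma_k=\max_{v\in\mathcal B}\langle g_k,u_k-v\rangle$ is bounded. Minimizing $f$ on the segment from $u_k$ to a maximizing $v$ gives $\Gamma_k^2\le C\varepsilon_k$, with $C$ independent of $k$. Also $\int d_kg_k^2\ge\vartheta_k\Gamma_k^2/\|b-a\|_1$, so (15) forces $\Gamma_k\to0$. Thus $E_k\le\vartheta_k\Gamma_k\le\Gamma_k^3=o(\varepsilon_k)$, and (19) holds again.

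Sum (18) and use (19) with small $\rho$. This shows that $\sum\varepsilon_k$, $\sum E_k$, and $\beta\sum\|K_k\|_1$ are finite. Consequently $(\mathcal D_k)$ converges. Since $(\varepsilon_k)$ is nonincreasing, $k\varepsilon_k\to0$.

We claim that $\sum\|K_k\|_1<\infty$. In case (i), choose $\bar u$ with $\beta>0$. In case (ii), $h_k\ge2^{-k}h_0$ gives

$$\|K_k\|_\infty\le C'2^k\vartheta_k\le C'2^k\exp\big(-1/(C\varepsilon_k)\big),$$

which is summable because $k\varepsilon_k\to0$.

Finally, let $m<n$. The three-point identity, (16), and (17) yield

$$\begin{aligned}\mathcal D(u_n,u_m)&=\mathcal D_m-\mathcal D_n+\sum_{k=m}^{n-1}\langle\Theta(u_{k+1})-\Theta(u_k),u_n-\bar u\rangle\\&\le\mathcal D_m-\mathcal D_n+\sum_{k\ge m}\big((3t+2t^2L)\varepsilon_k+\ell\|K_k\|_1\big).\end{aligned}$$

The right side tends to zero as $m\to\infty$, uniformly in $n>m$. So $(u_k)$ is a Cauchy sequence in $L^2$. Being bounded in $L^\infty$, it converges in every $L^q$, $q<\infty$. The limit is optimal because $\varepsilon_k\to0$. □

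For small $\varepsilon$, the problem of Theorem 4.2 satisfies (14). On that problem, with the same starting point and step length, $d_{\rm II}$ gives norm convergence while $d_{\rm I}$ does not give weak convergence.

## 6. Conclusions and future work

The existence of strong accumulation points does not follow from the hypotheses of [12], even for linear least squares with a unique interior solution. Superlinear decay of the gradient does not certify it either. For short gradient steps, the scaling $d_{\rm II}$, which was introduced for the local analysis, has a global advantage over $d_{\rm I}$.

Our counterexamples are severely ill-posed and are built for a particular starting point. We make no claim about generic problems. We have not decided whether (3) with $d_{\rm II}$ converges in norm when no strictly feasible solution exists. It would also be useful to find a modification of (2) that always converges in norm on convex quadratics and retains fast local convergence.

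## 7. Appendix

**Completion of the proof of Corollary 3.4(b).** Let $\mathcal W$ consist of the bounded functions $w$ that are $\mathcal F_l$-measurable for some $l$ and for which $\mathbb E[w|\mathcal F_{-1}]$ is a dyadic step function. This space is dense in $L^2$ and contains every $\eta_k$. For $w\in\mathcal W$ and $j>l$, (5) gives

$$\langle\pi_j,w\rangle=\langle m_j,w\rangle+\sum_{i\le l}\beta_{ji}\langle X_i,w\rangle.$$

For the chosen path, the first term vanishes for large $j$. By (6), $(\langle\pi_j,w\rangle)_j\in\ell^1$.

Consider the matrix $T_{jk}=\langle\pi_j,X_{k+1}\rangle/\mathbb EX_0^2$. By (5)–(7), it is lower triangular, with

$$\frac1{6R\Lambda}\le T_{kk}\le2\Lambda,\qquad|T_{k+1,k}|\le\frac{3\sigma}2=\frac1{32R^2\Lambda},\qquad\sum_{j\ge k+2}|T_{jk}|\le2K\delta.$$

For small $\delta$, $T$ is therefore invertible on $\ell^1$.

Choose an $L^2$-dense sequence $(w^n)\subset\mathcal W$ that includes all $\eta_k$, and set

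$$t^n=\frac{T^{-1}(\langle\pi_j,w^n\rangle)_j}{\mathbb EX_0^2},\qquad\tilde w^n=w^n-\sum_kt_k^nX_{k+1}.$$

Each $\tilde w^n$ is bounded and orthogonal to all $\pi_j$. It is therefore orthogonal to all $u_k$ and to their weak limit $u_*$. Replace $Q$ in (1) by

$$Q'=Q+\sum_n\frac{2^{-n}}{(1+\|\tilde w^n\|_\infty)^2}\,\langle\cdot,\tilde w^n\rangle\,\tilde w^n.$$

The gradients $g_k$ and the relations $Q's_k=y_k$ are unchanged. So are the iterates.

Suppose $Q'x=0$. Then $x\perp\eta_k$ for all $k$, and $x\perp\tilde w^n$ for all $n$. The latter means that

$$\langle x,w^n\rangle=\sum_j\xi_j\langle\pi_j,w^n\rangle,\qquad\xi=\frac{(T^{-1})^*(\langle x,X_{k+1}\rangle)_k}{\mathbb EX_0^2}\in\ell^\infty.$$

Taking $w^n=\eta_k$ and using (9), we find that $G$ annihilates the vector $(\xi_j(\gamma_j/\delta_j)^{1/2})_j\in\ell^2$. Hence $\xi=0$. Then $x\perp w^n$ for all $n$, and $x=0$. □
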